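# Multi-Task Learning with Transfer through Unlabeled Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner has unlabeled data for many prediction tasks, may request labels for a few of them, and has to solve them all. Existing discrepancy-based guarantees for this problem require the tasks to be close to labeled ones. We show that it suffices for them to be close to other tasks, labeled or not.

For every VC class and every similarity graph on the tasks, we bound the error attainable with $2r-1$ labeled tasks in terms of the dissimilarity of neighbors and the $(r+1)$-st Laplacian eigenvalue. The number of tasks does not appear. In particular, one labeled task can suffice for arbitrarily many tasks, almost all pairs of which have maximal discrepancy. The proof constructs from unlabeled data a common Euclidean representation of the hypotheses of all tasks. The bound contains a factor nearly linear in the VC dimension. We show that a linear factor is necessary, and that it disappears for a coupling version of the discrepancy.

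Under task smoothness, the graph can be chosen by a semidefinite program. For linear classifiers and any marginals with densities, the resulting learner is minimax optimal up to the same factor. For homogeneous linear classifiers on centered Gaussian tasks it is optimal up to an absolute constant, and it can need polynomially many labeled tasks where every deterministic selection rule needs exponentially many.

## 1 Introduction

In *multi-task learning with labeled and unlabeled tasks*, introduced by Pentina and Lampert [19], a learner faces $T$ prediction tasks but obtains annotation for only $k\ll T$ of them. The setting models applications in which starting to annotate a task is expensive, while unlabeled data is cheap. Its central question is how many tasks have to be labeled, and which.

The answer in [19] comes from domain adaptation. A predictor can be moved from task $i$ to task $t$ at the price of two terms: the discrepancy between the marginals, and the error $\lambda_{ti}$ of the best joint hypothesis. The learner can estimate the first term. The second is assumed to be small whenever the first is, a property called *task smoothness*. The resulting guarantee is useful only if most tasks have a labeled task nearby. Thus the labeled tasks have to cover the collection, and their number can be exponential in the dimension of the data, or proportional to $T$.

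In this work we show that no such cover is needed, because information can pass through the unlabeled tasks. Suppose the tasks are the vertices of a graph in which neighbors have small discrepancy and small $\lambda$. Moving a predictor along a path loses accuracy on every edge. Over long distances no single hypothesis need remain useful, and the marginals need not overlap. Our main result is that the losses nevertheless do not accumulate with distance. The average error is controlled by the loss on *one* edge and by the spectrum of the graph.

The proof rests on an embedding theorem. Using only unlabeled data, one can represent the hypotheses of all tasks by vectors in one Euclidean space so that *every* labeling with small $\lambda$-terms along the edges varies slowly over the graph. The learner then interpolates vectors. This works for every VC class, with no assumption on the marginals and no margin condition.

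We complement the bound with lower bounds and examples. They show how the graph should be chosen, that the selection of tasks has to be randomized, and that the dependence on the VC dimension cannot be removed.

### 1.1 Related Work

The closest work is [19], which builds on the domain adaptation bounds of [5, 17]. Dwork, Hu and Shao [9] characterize the number of domains needed for domain generalization when one hypothesis is good on all domains. We do not assume that such a hypothesis exists. The methods of [6, 26] learn a map from unlabeled samples to predictors. Their guarantees depend on the complexity and training error of a map from a prescribed family, whereas ours follow from pairwise relatedness alone.

Gradual domain adaptation [15, 24] uses a path of unlabeled domains, and its error bounds grow with the length of the path. Xu et al. [25] use a graph of domains and analyze the equilibria of an adversarial alignment objective. Laplacian regularization of task parameters [12] and regression on Laplacian eigenvectors [4] are classical. They presuppose a representation in which the solution is smooth, and our contribution is to show that one can always be constructed. To choose the interpolation points we use the sampling theorem of Chkifa and Dolbeault [8].

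Technically, we borrow from work on unique games [2, 3, 13]. The semidefinite relaxation, the idea of merging the vectors of a vertex into a single object, and the role of higher eigenvalues all come from there. Our constraints are not bijections, however, and the bounds of [3] for general constraints lose a factor polynomial in the alphabet size. Here that factor would be exponential in the VC dimension.

Our embedding loses only logarithmic factors in the alphabet size and the accuracy. It can be seen as an analogue of Bourgain's theorem [7] for a family of metric spaces in which only neighboring spaces are approximately isometric. Obtaining embeddings by duality is familiar from the theory of nonlinear spectral gaps [18]. The construction uses Sinkhorn scaling [20] and its stability (see [10] for general results of this kind).

Our program for choosing the graph is related to maximum variance unfolding [21]. Gaussian priors and fooling functions are standard tools for lower bounds [22].

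## 2 MTL with Transfer through Unlabeled Tasks

We use the setting of [19]. Task $t\in\{1,\dots,T\}$ consists of a marginal $D_t$ on $\mathcal X$ and a labeling function $f_t:\mathcal X\to\{-1,1\}$. The hypothesis set $\mathcal H$ has VC dimension $d\ge1$, and we make the usual measurability assumptions. We write
$$\operatorname{er}_t(h)=\Pr_{x\sim D_t}[h(x)\ne f_t(x)],\qquad \operatorname{er}^*_t=\inf_{h\in\mathcal H}\operatorname{er}_t(h).$$
The learner sees an i.i.d. unlabeled sample $S_t$ of size $n$ from every task. For each task that it selects, it receives the labels of a random subset $\overline S_t\subset S_t$ of size $m$.

Let $\rho_t(g,h)$ be the fraction of $S_t$ on which $g$ and $h$ differ, and let $\bar\rho_t(g,h)$ be the corresponding probability under $D_t$. Define
$$\operatorname{disc}(S_t,S_i)=\sup_{g,h\in\mathcal H}|\rho_t(g,h)-\rho_i(g,h)|,\qquad \lambda_{ti}=\inf_{h\in\mathcal H}\big(\operatorname{er}_t(h)+\operatorname{er}_i(h)\big),$$
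and define $\operatorname{disc}(D_t,D_i)$ in the same way using $\bar\rho$. We also use the *coupling discrepancy*
$$\operatorname{cdisc}(D_t,D_i)=\inf_{\pi}\ \sup_{h\in\mathcal H}\ \Pr_{(x,x')\sim\pi}[h(x)\ne h(x')],$$
where $\pi$ ranges over the couplings of $D_t$ and $D_i$. It lies between half the discrepancy and the total variation distance. It is also small when $D_i$ arises from $D_t$ by a perturbation that rarely changes the prediction of any fixed hypothesis.

A *task graph* is a symmetric stochastic $T\times T$ matrix $\alpha$. In contrast to the weights in [19], it is not restricted to the labeled tasks. We denote the eigenvalues of $\mathrm{Id}-\alpha$ by $0=\gamma_1\le\dots\le\gamma_T\le2$, and averages over edges by
$$\langle b_{ti}\rangle=\frac1T\sum_{t,i}\alpha_{ti}b_{ti}.$$

Our method has parameters $p\in\{1,2\}$, $\varepsilon\in(0,\frac12]$ and $K>0$. Let $H_t$ be a maximal subset of $\mathcal H$ with pairwise $\rho_t$-distances at least $\varepsilon$. It has at most $q=e(d+1)(2e/\varepsilon)^d$ elements. For $g\in H_t$ and $g'\in H_i$ put
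$$c_{ti}(g,g')=\varepsilon+\inf_{h\in\mathcal H}\big(\rho_t(g,h)+\rho_i(g',h)\big).$$
Up to $\varepsilon$, this is the empirical value that $\lambda_{ti}$ would have if $g$ and $g'$ were the labeling functions.

A *representation* is a family of maps $v_t$ from $H_t$ into a common Euclidean space such that
$$\|v_t(g)\|^2\le2,\qquad \|v_t(g)-v_t(h)\|^2\ge\rho_t(g,h)^p\qquad\text{for all }g,h\in H_t.\tag{1}$$
Let $\mathcal M$ be the set of positive semidefinite matrices $M$, indexed by the pairs $(t,g)$ with $g\in H_t$, that have two further properties:

- each block $M_{tt}$ is diagonal, and its diagonal is a probability vector $P_t$;
- each block $M_{ti}$ is a probability distribution on $H_t\times H_i$ with marginals $P_t$ and $P_i$.

The pairwise marginals of any distribution on $H_1\times\dots\times H_T$ form such a matrix. The learner computes a representation attaining
$$\Delta=\min_v\max_{M\in\mathcal M}\Big\langle\mathop{\mathbb E}_{(g,g')\sim M_{ti}}\big[\|v_t(g)-v_i(g')\|^2-K^pc_{ti}(g,g')^p\big]\Big\rangle.\tag{2}$$
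This requires no labels.

Let $g_t\in H_t$ be a nearest element to a minimizer of the training error on $\overline S_t$. The learner draws a set $I$ of at most $2r-1$ tasks by the procedure of Lemma 3, applied to the span of the first $r$ eigenvectors of $\mathrm{Id}-\alpha$. From the labels it obtains $g_i$ for $i\in I$. It fits the vectors $v_i(g_i)$ by weighted least squares in that span, coordinate by coordinate, which gives a vector $\hat y_t$ for every task. Finally it outputs the $h_t\in H_t$ for which $v_t(h_t)$ is closest to $\hat y_t$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, let $n\ge m\ge C(d+\log(1/\delta))/\varepsilon^2$, and put*
$$\kappa_p=16\,\lceil\log_2(1/\varepsilon)\rceil^{1/p}\log(13q/\varepsilon)=O\big(d\log^{1+1/p}(1/\varepsilon)\big).$$
*With probability at least $1-\delta$ over the samples, the following bounds hold simultaneously for all task graphs $\alpha$ and all $r<T$ with $\gamma_{r+1}>0$. In both, at most $2r-1$ tasks are labeled.*

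*(a) For $p\in\{1,2\}$ and $K=\kappa_p$,*
$$\mathbb E_I\,\frac1T\sum_{t=1}^T\operatorname{er}_t(h_t)\le\frac1T\sum_{t=1}^T\operatorname{er}^*_t+C\kappa_p\left(\frac{\big\langle(\operatorname{disc}(S_t,S_i)+\lambda_{ti}+\varepsilon)^p\big\rangle}{\gamma_{r+1}}\right)^{1/p}.\tag{3}$$

*(b) For $p=1$ and $K=2$,*
$$\mathbb E_I\,\frac1T\sum_{t=1}^T\operatorname{er}_t(h_t)\le\frac1T\sum_{t=1}^T\operatorname{er}^*_t+C\,\frac{\big\langle\operatorname{cdisc}(D_t,D_i)+\lambda_{ti}+\varepsilon\big\rangle}{\gamma_{r+1}}.\tag{4}$$

**Proof Sketch** (Appendix B contains the full proof). We describe part (a). The main point is that one representation satisfies
$$\big\langle\|v_t(g_t)-v_i(g_i)\|^2\big\rangle\le\kappa_p^p\,\big\langle\operatorname{disc}(S_t,S_i)^p+c_{ti}(g_t,g_i)^p\big\rangle\tag{5}$$
for *all* $(g_1,\dots,g_T)\in H_1\times\dots\times H_T$.

**Step 1.** The objective in (2) is affine in $M$ and affine in the Gram matrix of $v$. By the minimax theorem it suffices to construct a representation for each fixed $M$. Writing $M$ as a Gram matrix gives vectors $x_{t,h}$, which serve as a coordinate system shared by all tasks.

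**Step 2.** For each task we rescale the kernel $e^{-\beta\rho_t(g,h)}$ to a symmetric kernel $G_t$ whose rows have mean one under $P_t$. We map $g$ to $\sum_h\sqrt{G_t(g,h)}\,x_{t,h}$. This separates hypotheses whose distance exceeds a multiple of $\log(q/\varepsilon)/\beta$. When two tasks are compared, the unknown scaling factors cancel in the symmetrized relative entropy of their kernels. Only the discrepancy and $c_{ti}$ remain. Combining logarithmically many values of $\beta$ gives (5).

**Step 3.** For the hypotheses $g_t$ that the labels would produce, $c_{ti}(g_t,g_i)$ is at most about $2\lambda_{ti}$. By (5), the function $t\mapsto v_t(g_t)$ is therefore close to the span of the first $r$ eigenvectors. It can be approximated from $2r-1$ of its values, and (1) turns the approximation error into prediction error. ∎

## 3 Explanation and Interpretation

The right-hand side of (3) contains the same two measures of dissimilarity as the bound of [19]. There they are taken between a task and the labeled tasks. Here they are taken between neighbors, both of which are typically unlabeled. The annotation budget enters only through $\gamma_{r+1}$, and $T$ appears neither in the bound nor in the sample sizes.

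For $r=1$ the learner labels one uniformly random task. On a bounded-degree expander whose edges have dissimilarity $O(\varepsilon)$, the excess error is $\tilde O(d\varepsilon)$. Transfer along shortest paths gives only $O(\varepsilon\log T)$. If the coupling discrepancy is also $O(\varepsilon)$, then (4) gives $O(\varepsilon)$ in every dimension. For general graphs, each eigenvalue below the desired threshold costs at most two labeled tasks.

Inequality (5) connects two kinds of transfer that are usually studied separately. Parameter-transfer methods assume that related tasks have nearby parameter vectors. By (5), relatedness in the sense of domain adaptation implies this assumption, in a parametrization that can be computed from unlabeled data.

> **Algorithm 1.**
> 1. Choose a task graph and compute a representation by solving (2).
> 2. Draw the set $I$ using the first $r$ eigenvectors of the graph.
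> 3. Obtain labels for the tasks in $I$ and compute $g_i$ for $i\in I$.
> 4. Extend $v_i(g_i)$ to all tasks by least squares and round to the nearest hypothesis.

Given the distances $\rho_t$ and the costs $c_{ti}$, problem (2) is a convex problem with semidefinite constraints on matrices of order at most $Tq$. Its size is polynomial in $T$ and $1/\varepsilon$ for fixed $d$, and exponential in $d$. Theorem 1 does not dominate the bound of [19], which also pools the labeled samples and is preferable when a few tasks already cover the collection.

To see how the graph should be chosen, we isolate the cost of labeling tasks. In the rest of this section the marginals are known, $f_t\in\mathcal H$, and labeling task $t$ reveals $f_t$ up to a $D_t$-null set. A learner labels at least one task. It may be randomized, may choose tasks sequentially, and may output arbitrary predictors.

Fix $L\ge2$ and put $\ell_{ti}=\min\{1,\,L\operatorname{disc}(D_t,D_i)+\varepsilon\}$. We call a distribution over labelings $(f_1,\dots,f_T)$ *smooth* if $\mathbb E\,\lambda_{ti}^2\le\ell_{ti}^2$ for all $t,i$. This is a quantitative form of task smoothness. Given a price $\tau>0$ per labeled task, let
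$$\mathrm{OPT}=\inf_{\text{learners}}\ \sup_{\text{smooth distributions}}\ \mathbb E\Big[\frac1T\sum_t\operatorname{er}_t(h_t)+\tau|I|\Big].$$
We compare this with the value of a semidefinite program over $b\in\mathbb R^T$ and $T\times T$ matrices $X$:
$$W=\max\Big\{\frac1T\sum_tb_t\ :\ b_t^2\le X_{tt},\ \ 0\preceq X\preceq\tau T\operatorname{diag}(b),\ \ X_{tt}+X_{ii}-2X_{ti}\le\ell_{ti}^2\Big\}.\tag{6}$$

We say that $\mathcal H$ *contains a chain* if there are $h^a\in\mathcal H$, $a\in[0,1]$, such that the sets $\{h^a\ne h^0\}$ increase with $a$ up to null sets, and each function $F_t(a)=\bar\rho_t(h^a,h^0)$ is continuous with $F_t(1)=1$. Linear classifiers in dimension at least two contain a chain for all marginals with densities: rotate a hyperplane by the angle $\pi a$.

**Theorem 2.** *For every $\mathcal H$ and all marginals $D_1,\dots,D_T$ for which $\mathcal H$ contains a chain,*
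$$W/16\le\mathrm{OPT}\le C\kappa_2W,$$
*where $C$ is an absolute constant. For homogeneous linear classifiers and nondegenerate centered Gaussian marginals with arbitrary covariances, in any dimension $d\ge2$,*
$$W/16\le\mathrm{OPT}\le CW.$$

Unless $\tau$ is so small that all tasks can be labeled, the upper bound is attained by Algorithm 1 on a graph whose edge and vertex weights come from the dual of (6). The lower bound holds for the given marginals, not just for a worst-case collection.

The random choice of $I$ is essential. Without it, the $k$-medoids objective of [19] cannot be improved by more than a constant factor.

**Proposition 1.** *Suppose that $\mathcal H$ contains a chain. For every learner that selects at most $k$ tasks deterministically, there is a labeling with $\lambda_{ti}\le2\operatorname{disc}(D_t,D_i)$ for all $t,i$ on which its average error is at least*
$$\frac12\min_{|I|\le k}\frac1T\sum_t\min_{i\in I}\operatorname{disc}(D_t,D_i).$$

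Finally, one may ask whether (4) holds with the ordinary discrepancy. It does not, even with any bounded number of additional labeled tasks.

**Theorem 3.** *There is an absolute constant $\gamma_*>0$ such that for all integers $R,k\ge1$ there exist a class $\mathcal H$ of VC dimension at most $14R$, marginals, a task graph with $\gamma_2\ge\gamma_*$, and a family of labelings with the following properties.*

1. *For each labeling, $\operatorname{disc}(D_t,D_i)+\lambda_{ti}\le4/R$ whenever $\alpha_{ti}>0$.*
2. *Every learner that labels at most $k$ tasks has expected average error above $1/10$ on one of the labelings.*

Taking $\varepsilon=1/R$ shows that $\kappa_p$ in (3) cannot be replaced by a factor $o(d)$.

## 4 Examples

We illustrate the bounds on two families of tasks. The calculations are in Appendix E.

**Gaussian tasks.** Let $\mathcal H$ be the homogeneous linear classifiers on $\mathbb R^d$. Index the tasks by the unit vectors $t\in\{\pm d^{-1/2}\}^d$, and let $D_t=\mathcal N(0,\mathrm{Id}+3tt^\top)$. In the model of Section 3, consider all labelings with $\lambda_{ti}\le L\operatorname{disc}(D_t,D_i)$.

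- Every deterministic selection rule needs more than $e^{d/8}/4$ labeled tasks to guarantee error below $1/40$.
- For every $1\le j\le d$, Algorithm 1 has expected error $O(L/\sqrt j)$ with at most $2(d+1)^{j-1}$ labeled tasks.

Thus, at any fixed small error, the number of labeled tasks drops from exponential to polynomial in $d$.

**Tasks with disjoint supports.** Fix an integer $R\ge2$ and take an arbitrarily large $6$-regular expander of girth greater than $4R+1$. Its vertices are the tasks, and $D_t$ is uniform on $\{t\}\times[0,1]$. Let $\mathcal H$ consist of the constant $+1$ and, for each vertex $s$, the hypothesis
$$h^s(t,u)=-1\iff\operatorname{dist}(s,t)<R(1-u).$$
This class has VC dimension at most $11$. Consider all labelings with $f_t\in\mathcal H$ and $\lambda_{ti}\le L/R$ on the edges.

- If $k\le T/(2\cdot7^{2R})$, the discrepancy term in the bound of [19] is at least $1/2$ for all labeled sets and all weights. On one such labeling, minimizing convex combinations of training errors has average error at least $1/2$, however the tasks and weights are chosen.
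- Algorithm 1 has expected error $O(LR^{-1}\log^{3/2}R)$ with one labeled task and $O(R^2)$ labels, with high constant probability over the samples.

## 5 Conclusion

We showed that the number of tasks that must be labeled is governed by the spectrum of a task graph, and that it can be far smaller than a covering number. The reason is that pairwise relatedness yields a common Euclidean representation of all tasks, which the learner can find without labels. The distortion of this representation is nearly linear in the VC dimension in general, and this is tight up to logarithmic factors. It is constant for the coupling discrepancy and for linear classifiers on centered Gaussian tasks.

Two questions remain open. The first is whether the distortion for linear classifiers with arbitrary marginals is much smaller than $d$. The second is for which classes a good representation can be found in time polynomial in $d$.

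## A Preliminaries

Besides the minimax theorem and Lagrangian duality, we use the following known results.

**Lemma 1** ([14]). *Under any distribution, a subset of $\mathcal H$ whose pairwise disagreement probabilities are at least $\varepsilon$ has at most $e(d+1)(2e/\varepsilon)^d$ elements.*

**Lemma 2** (Section 8.3 of [23] and McDiarmid's inequality). *For a class of sets of VC dimension $d$ and an i.i.d. sample of size $m$, the largest deviation between frequency and probability exceeds $C_0\sqrt{d/m}+s$ with probability at most $e^{-2ms^2}$. Here $C_0$ is an absolute constant.*

**Lemma 3** (Theorem 1.1, inequality (2), in [8]). *Let $\mu_1,\dots,\mu_T>0$, and let $V\subset\mathbb R^T$ be a subspace of dimension $r\ge2$. One can draw at most $2r-1$ indices, with weights, from a distribution depending only on $V$ and $\mu$, so that for every $y\in\mathbb R^T$ the weighted least-squares fit $\hat y\in V$ on these indices satisfies*
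$$\mathbb E\sum_t\mu_t(\hat y_t-y_t)^2\le13\min_{z\in V}\sum_t\mu_t(z_t-y_t)^2.$$

With $2r-1$ points, the constant in [8] is at most $1+(1-2^{-1/2})^{-2}<13$. We also need the case $r=1$ with $V$ the constants. There we draw $i$ with probability proportional to $\mu_i$ and set $\hat y\equiv y_i$, which gives the constant $2$.

**Lemma 4** ([1]). *For matrices $A,B$ of the same shape, with $|A|=(A^\top A)^{1/2}$, one has $\||A|-|B|\|_F^2\le2\|A-B\|_F^2$.*

**Lemma 5** (Kazhdan's property (T); see Theorem 1.1 in [11]). *The group $\mathrm{SL}_3(\mathbb F_2[x])$ is generated by the twelve elementary matrices $E_{ab}(1),E_{ab}(x)$, $a\ne b$. There is $\gamma_*>0$ such that, for every transitive action on a finite set, the random walk given by these generators has $\gamma_2\ge\gamma_*$.*

**Lemma 6** ([16]). *There are $6$-regular graphs of arbitrarily large girth whose simple random walk has $\gamma_2\ge1/4$.*

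## B Proof of Theorem 1

Lemmas 7–9 apply equally to empirical and population distances. We write $\rho_t$ for either, and $\operatorname{disc}_{ti}$ for the corresponding discrepancy.

Every $M\in\mathcal M$ is the Gram matrix of vectors $x_{t,h}$. For scalar or vector-valued functions $\phi$ on $H_t$ and $\phi'$ on $H_i$, expanding the square gives
$$\Big\|\sum_h\phi(h)x_{t,h}^\top-\sum_{h'}\phi'(h')x_{i,h'}^\top\Big\|_F^2=\mathop{\mathbb E}_{(h,h')\sim M_{ti}}\|\phi(h)-\phi'(h')\|^2.\tag{7}$$
Let $M^0\in\mathcal M$ be the matrix of the uniform distribution on $H_1\times\dots\times H_T$.

### B.1 Construct a representation for a fixed $M$

**Lemma 7.** *For every $M\in\mathcal M$ there is a representation such that, for all $t,i$,*
$$\mathbb E_{M_{ti}}\|v_t(g)-v_i(g')\|^2\le\kappa_p^p\big(\operatorname{disc}_{ti}^p+\mathbb E_{M_{ti}}c_{ti}(g,g')^p\big).\tag{8}$$

*Proof.* Put $\eta=\varepsilon^2/10$ and $M'=(1-\eta)M+\eta M^0$. In this proof $P_t$ and $x_{t,h}$ refer to $M'$, so $P_t(g)\ge\eta/q$. Put $\Lambda=4\log(13q/\varepsilon)$. Fix a scale $s>0$ and let $\beta=\Lambda/s$.

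**Scale the kernel.** The function
$$\psi\mapsto\frac12\sum_{g,h\in H_t}e^{\psi(g)+\psi(h)-\beta\rho_t(g,h)}-\sum_{g\in H_t}P_t(g)\psi(g)$$
is at least $\sum_g\big(\frac12e^{2\psi(g)}-P_t(g)\psi(g)\big)$. It is therefore coercive and has a minimizer $\psi_t$, at which
$$\sum_he^{\psi_t(g)+\psi_t(h)-\beta\rho_t(g,h)}=P_t(g).$$
The term $h=g$ shows that $\psi_t\le0$. Define
$$G_t(g,h)=\frac{e^{\psi_t(g)+\psi_t(h)-\beta\rho_t(g,h)}}{P_t(g)P_t(h)},\qquad z^s_t(g)=\sum_h\sqrt{G_t(g,h)}\,x_{t,h}.$$
The kernel $G_t$ is symmetric, and $Q_g(h)=G_t(g,h)P_t(h)$ is a probability distribution for every $g$. In particular, $z_t^s(g)$ is a unit vector.

**Separate distant hypotheses.** We have $Q_g(h)\le(q/\eta)e^{-\beta\rho_t(g,h)}$, and hence
$$Q_g\{h:\rho_t(g,h)\ge s/2\}\le\frac{q^2}{\eta}e^{-\Lambda/2}=\frac{10}{169}<\frac1{16}.$$
If $\rho_t(g_1,g_2)\ge s$, then every $h$ is at distance at least $s/2$ from $g_1$ or from $g_2$. Applying Cauchy–Schwarz to each of these two sets gives
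$$z^s_t(g_1)^\top z^s_t(g_2)=\sum_h\sqrt{Q_{g_1}(h)Q_{g_2}(h)}\le\frac14+\frac14.$$
Consequently,
$$\rho_t(g_1,g_2)\ge s\quad\Longrightarrow\quad\|z^s_t(g_1)-z^s_t(g_2)\|^2\ge1.\tag{9}$$

**Compare two tasks.** Fix $t,i$ and draw $(g,g')$ and $(h,h')$ independently from $M'_{ti}$. Write
$$G=G_t(g,h),\quad G'=G_i(g',h'),\quad a=\operatorname{disc}_{ti}+c_{ti}(g,g'),\quad\tilde a=\operatorname{disc}_{ti}+c_{ti}(h,h').$$
For any $g^*,h^*\in\mathcal H$, the triangle inequality gives
$$|\rho_t(g,h)-\rho_i(g',h')|\le\rho_t(g,g^*)+\rho_t(h,h^*)+\operatorname{disc}_{ti}+\rho_i(g',g^*)+\rho_i(h',h^*).$$
Taking the infimum over $g^*,h^*$ shows that the left-hand side is at most $a+\tilde a$.

Both $G$ and $G'$ have conditional mean one given $(g,g')$, and also given $(h,h')$. Moreover,
$$\log G-\log G'=\chi(g,g')+\chi(h,h')-\beta\big(\rho_t(g,h)-\rho_i(g',h')\big)$$
for some function $\chi$. After multiplying by $G-G'$ and taking expectations, the two terms with $\chi$ vanish.

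Put $Z=\mathbb E(\sqrt G-\sqrt{G'})^2$. By (7), $Z=\mathbb E\|z_t^s(g)-z_i^s(g')\|^2$. The elementary inequality $4(\sqrt x-\sqrt y)^2\le(x-y)(\log x-\log y)$ now yields
$$4Z\le\beta\,\mathbb E\big[|G-G'|(a+\tilde a)\big].\tag{10}$$
Bounding $|G-G'|$ by $G+G'$ and using the conditional means gives $Z\le\beta\,\mathbb Ea$. Alternatively, Cauchy–Schwarz bounds the expectation in (10) by
$$\sqrt Z\,\Big(\mathbb E(\sqrt G+\sqrt{G'})^2(a+\tilde a)^2\Big)^{1/2}\le\sqrt Z\,\Big(4\,\mathbb E(G+G')(a^2+\tilde a^2)\Big)^{1/2}=4\sqrt{Z\,\mathbb Ea^2}.$$
This gives $Z\le\beta^2\mathbb Ea^2$. Thus, for both values of $p$,
$$\mathbb E_{M'_{ti}}\|z_t^s(g)-z_i^s(g')\|^2\le(\Lambda/s)^p\,\mathbb E_{M'_{ti}}a^p.\tag{11}$$

**Combine the scales.** Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $s_j=2^{-j}$, and define
$$v_t(g)=\bigoplus_{j=1}^J(2s_j)^{p/2}z_t^{s_j}(g).$$
The squared norm of this vector is at most $2$. Distinct elements of $H_t$ have distance in $[s_j,2s_j]$ for some $j$, so (9) implies (1).

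It remains to return from $M'$ to $M$. Since $\varepsilon\le a\le3$ and $9\eta\le(1-\eta)\varepsilon^p$,
$$\mathbb E_{M'_{ti}}a^p\le(1-\eta)\mathbb E_{M_{ti}}a^p+9\eta\le2(1-\eta)\mathbb E_{M_{ti}}a^p.$$
Entrywise, $M_{ti}\le M'_{ti}/(1-\eta)$. Together with (11) this gives
$$\mathbb E_{M_{ti}}\|v_t(g)-v_i(g')\|^2\le2J(2\Lambda)^p\,\mathbb E_{M_{ti}}a^p\le J(4\Lambda)^p\big(\operatorname{disc}_{ti}^p+\mathbb E_{M_{ti}}c_{ti}^p\big).$$
Finally, $J(4\Lambda)^p=\kappa_p^p$. ∎

The next lemma replaces Lemma 7 when each task has its own Euclidean representation and these can be aligned pair by pair. The alignments need not be consistent around cycles.

**Lemma 8.** *Let $u_t:H_t\to E_t$ be maps into Euclidean spaces, and let $M\in\mathcal M$ have all $P_t$ positive. There are isometric copies $v_t$ of the $u_t$ in a common space, preserving norms and distances, such that*
$$\mathbb E_{M_{ti}}\|v_t(g)-v_i(g')\|^2\le2\,\mathbb E_{M_{ti}}\|Ou_t(g)-O'u_i(g')\|^2$$
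*for all $t,i$ and all linear isometries $O,O'$ from $E_t,E_i$ into a common space.*

*Proof.* We may assume that $u_t(H_t)$ spans $E_t$. For fixed $t$ the vectors $x_{t,h}$ are orthogonal and nonzero, so $A_t=\sum_hu_t(h)x_{t,h}^\top$ maps onto $E_t$. In the polar decomposition $A_t=U_t|A_t|$, the map $U_t^\top$ is therefore an isometry on $E_t$.

Put $v_t=U_t^\top u_t$. Then $\sum_hv_t(h)x_{t,h}^\top=|A_t|=|OA_t|$, and likewise for $i$. Apply Lemma 4 to $OA_t$ and $O'A_i$, and rewrite both sides using (7). ∎

### B.2 Bound $\Delta$

Let $\xi_t$ be the larger of $\sup_{g,h}|\rho_t(g,h)-\bar\rho_t(g,h)|$ and the largest deviation between $\operatorname{er}_t(h)$ and the training error of $h$ on $\overline S_t$. Both underlying classes of sets have VC dimension $O(d)$, and $\overline S_t$ is itself an i.i.d. sample.

By Lemma 2, for an absolute constant $C_1$ the variable $Y_t=(\xi_t-C_1\sqrt{d/m})_+$ satisfies $\Pr[Y_t>s]\le2e^{-2ms^2}$. Integrating gives $\mathbb Ee^{mY_t^2}\le3$. By Jensen's and Markov's inequalities, $\frac1T\sum_tY_t^2\le\log(3/\delta)/m$ with probability at least $1-\delta$. For $C$ large enough this implies
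$$\frac1T\sum_t\xi_t^2\le\varepsilon^2.\tag{12}$$
We work on this event, which does not involve $\alpha$ or $r$.

The Gram matrices of representations form a nonempty compact convex set, and so does $\mathcal M$. The objective in (2) is affine in each argument, so the minimum and maximum can be exchanged. The inner minimum is then continuous in $M$. Hence it suffices to bound it for matrices with positive $P_t$, which are dense because one can mix with $M^0$.

For $K=\kappa_p$, Lemma 7 gives
$$\Delta\le\kappa_p^p\,\langle\operatorname{disc}(S_t,S_i)^p\rangle.\tag{13}$$

For $p=1$ and $K=2$, we apply Lemma 8 to $u_t(h)=h/2\in L^2(D_t)$, for which $\|u_t(g)-u_t(h)\|^2=\bar\rho_t(g,h)$. A coupling $\pi$ embeds $L^2(D_t)$ and $L^2(D_i)$ isometrically into $L^2(\pi)$. There the squared distance between $u_t(g)$ and $u_i(g')$ is
$$\Pr_\pi[g(x)\ne g'(x')]\le c_{ti}(g,g')+\xi_t+\xi_i+\sup_{h\in\mathcal H}\Pr_\pi[h(x)\ne h(x')].$$
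The maps of Lemma 8 do not depend on $\pi$, so we may take the infimum over $\pi$.

To satisfy (1) for the empirical distances, append to each $v_t(h)$ the vector $\sqrt{\xi_t/2}\,e_{t,h}$, where the $e_{t,h}$ are orthonormal. This adds $\xi_t$ to the squared distance between distinct elements of $H_t$, and at most $(\xi_t+\xi_i)/2$ to squared distances between tasks. The squared norms stay below $2$. Using (12), we obtain
$$\Delta\le2\langle\operatorname{cdisc}(D_t,D_i)\rangle+5\varepsilon.\tag{14}$$

In either case, every tuple $(g_1,\dots,g_T)$ defines a matrix in $\mathcal M$. The minimizer of (2) therefore satisfies
$$\langle\|v_t(g_t)-v_i(g_i)\|^2\rangle\le\Delta+K^p\langle c_{ti}(g_t,g_i)^p\rangle\tag{15}$$
for all tuples. With (13), this proves (5). Note that (13) and (15) remain valid if the weights $\alpha_{ti}/T$ are replaced by arbitrary nonnegative weights.

### B.3 Relate the representation to the prediction error

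Let $w$ be symmetric nonnegative edge weights, and let $\mathcal L$ be their Laplacian, so that $y^\top\mathcal Ly=\frac12\sum_{t,i}w_{ti}(y_t-y_i)^2$. Let $\mu$ be positive vertex weights, and consider the eigenproblem $\mathcal L\phi=\gamma\operatorname{diag}(\mu)\phi$. The setting of Theorem 1 is $w=\alpha/T$ and $\mu\equiv1/T$.

**Lemma 9.** *Suppose $\gamma_{r+1}>0$. For every representation and every fixed tuple $(g_1,\dots,g_T)$, interpolation in the span of the first $r$ eigenvectors followed by rounding gives*
$$\mathbb E_I\sum_t\mu_t\,\rho_t(h_t,g_t)^p\le\frac{26}{\gamma_{r+1}}\sum_{t,i}w_{ti}\|v_t(g_t)-v_i(g_i)\|^2.$$

*Proof.* Put $y_t=v_t(g_t)$. By the choice of $h_t$, we have $\|v_t(h_t)-y_t\|\le2\|\hat y_t-y_t\|$. So (1) gives $\rho_t(h_t,g_t)^p\le4\|\hat y_t-y_t\|^2$.

Any $z\in\mathbb R^T$ has squared $\mu$-distance at most $z^\top\mathcal Lz/\gamma_{r+1}$ from the span of the first $r$ eigenvectors. Apply this and Lemma 3 to each coordinate of $y$, and sum. The constant is $4\cdot13\cdot\frac12=26$. ∎

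Now take the $g_t$ defined in Section 2. They are determined by the samples and do not depend on $I$. They satisfy $\operatorname{er}_t(g_t)\le\operatorname{er}^*_t+3\xi_t+\varepsilon$.

For every $h\in\mathcal H$ we have $\rho_t(g_t,h)\le\operatorname{er}_t(g_t)+\operatorname{er}_t(h)+\xi_t$. Since also $\operatorname{er}_t^*+\operatorname{er}_i^*\le\lambda_{ti}$, it follows that
$$c_{ti}(g_t,g_i)\le2\lambda_{ti}+4\xi_t+4\xi_i+3\varepsilon.$$
The matrix $\alpha$ is doubly stochastic, so (12) gives
$$\langle c_{ti}(g_t,g_i)^p\rangle^{1/p}\le2\langle\lambda_{ti}^p\rangle^{1/p}+11\varepsilon.$$
Moreover, $\operatorname{er}_t(h_t)\le\operatorname{er}_t(g_t)+\rho_t(h_t,g_t)+\xi_t$. Combining these estimates with Lemma 9, (15) and Jensen's inequality yields
$$\mathbb E_I\frac1T\sum_t\big(\operatorname{er}_t(h_t)-\operatorname{er}_t^*\big)\le5\varepsilon+\left(\frac{26}{\gamma_{r+1}}\Big[\Delta+K^p\big(2\langle\lambda_{ti}^p\rangle^{1/p}+11\varepsilon\big)^p\Big]\right)^{1/p}.$$
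Inserting (13) gives (3), and inserting (14) gives (4). The term $5\varepsilon$ is absorbed because $\gamma_{r+1}\le2$. ∎

## C Proofs of Theorem 2 and Proposition 1

In this section all distances are taken with respect to the marginals, and $g_t\in H_t$ is a nearest element to $f_t$. Thus $\operatorname{er}_t(g_t)\le\varepsilon$ and $c_{ti}(g_t,g_i)\le\lambda_{ti}+3\varepsilon$. We put $\sigma=\tau T$.

### C.1 Upper-bound OPT

The feasible set of (6) is compact. It has a strictly feasible point: take all $b_t$ equal to a small $b>0$, and $X=s\,\mathrm{Id}$ with $s$ slightly larger than $b^2$. Hence strong duality holds and the dual optimum is attained.

After multiplying the objective by $T$, the Lagrangian with multipliers $\mu_t\ge0$, $Y\succeq0$ and $w_{ti}=w_{it}\ge0$ (where $w_{tt}=0$) is
$$\sum_tb_t+\sum_t\mu_t(X_{tt}-b_t^2)+\operatorname{tr}\big(Y(\sigma\operatorname{diag}(b)-X)\big)+\frac12\sum_{t,i}w_{ti}\ell_{ti}^2-\operatorname{tr}(\mathcal LX).$$
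Maximizing over $b$ and $X\succeq0$ shows that optimal multipliers satisfy $\mu_t>0$ and
$$\operatorname{diag}(\mu)\preceq Y+\mathcal L,\qquad TW=\frac12\sum_{t,i}w_{ti}\ell_{ti}^2+\sum_t\frac{(1+\sigma Y_{tt})^2}{4\mu_t}.$$
In particular,
$$\sum_{t,i}w_{ti}\ell_{ti}^2\le2TW,\qquad\sum_t\frac1{\mu_t}\le4TW,\qquad\sum_t\frac{Y_{tt}}{\mu_t}\le\frac W\tau.\tag{16}$$

Let $\phi_j$ be a $\mu$-orthonormal eigenbasis, and let $r\ge1$ be the number of eigenvalues below $\frac12$. For $j\le r$ we have $\phi_j^\top Y\phi_j\ge1-\gamma_j>\frac12$. Summed over all $j$, these nonnegative quadratic forms equal $\sum_tY_{tt}/\mu_t$. Therefore $r\le2W/\tau$, and labeling $2r-1$ tasks costs at most $4W$. If $r=T$, we label all tasks and are done.

Otherwise, run Algorithm 1 with the weights $w,\mu$ and with $p=2$, $K=\kappa_2$. For a smooth distribution, $\operatorname{disc}_{ti}\le\ell_{ti}$ and $\mathbb E\,c_{ti}(g_t,g_i)^2\le(\ell_{ti}+3\varepsilon)^2\le16\ell_{ti}^2$. By (13), (15), (16) and Lemma 9,
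$$\mathbb E\sum_t\mu_t\rho_t(h_t,g_t)^2\le52\cdot17\kappa_2^2\cdot2TW.$$
Cauchy–Schwarz and (16) then give $\mathbb E\frac1T\sum_t\rho_t(h_t,g_t)\le85\kappa_2W$. Hence
$$\mathrm{OPT}\le(85\kappa_2+4)W+\varepsilon.$$

To remove $\varepsilon$, note that $b_t=\min\{\varepsilon/\sqrt2,\sigma\}$ and $X=b_1^2\,\mathrm{Id}$ are feasible. So either $\varepsilon\le\sqrt2\,W$, or $\sigma\le W$. In the second case, labeling all tasks costs at most $W$.

### C.2 Remove $\kappa_2$ for Gaussian marginals

Let $D_t=\mathcal N(0,\Sigma_t)$. For the classifier $h$ with normal vector $a$, put $u_t(h)=\Sigma_t^{1/2}a/\|\Sigma_t^{1/2}a\|$. The angle between $u_t(g)$ and $u_t(h)$ is $\pi\rho_t(g,h)$. Thus
$$2\rho_t(g,h)\le\|u_t(g)-u_t(h)\|\le\pi\rho_t(g,h),$$
and $u_t$ satisfies (1) for $p=2$.

Fix $t,i$. Write $\Sigma_t^{1/2}\Sigma_i^{-1/2}$ as a positive multiple of $OS$, where $O$ is orthogonal and $S$ is positive definite with extreme eigenvalues $1\pm\zeta$. Then $u_t=OSu_i/\|Su_i\|$.

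Since $\|Su-u\|\le\zeta$ for unit vectors $u$, the map $S$ turns every direction by at most $\arcsin\zeta$. If $e_\pm$ are orthonormal extreme eigenvectors, then $S$ maps the orthogonal vectors $e_+\pm e_-$ to vectors whose angle has cosine $2\zeta/(1+\zeta^2)\ge\zeta$. Therefore
$$\arcsin\zeta\le\pi\operatorname{disc}_{ti}\le2\arcsin\zeta.\tag{17}$$
It follows that $\|u_t(h)-Ou_i(h)\|\le\pi\operatorname{disc}_{ti}$ for every $h\in\mathcal H$. By the triangle inequality,
$$\|u_t(g)-Ou_i(g')\|\le\pi\big(\operatorname{disc}_{ti}+c_{ti}(g,g')\big).$$
Lemma 8 now gives (8) with $2\pi$ in place of $\kappa_2$, for all $M$ with positive $P_t$. So (13) and Section C.1 hold with $K=2\pi$.

### C.3 Lower-bound OPT

Given $\theta\in[0,1]^T$, let $f_t=h^{a_t}$, where $a_t$ is the smallest solution of $F_t(a_t)=\theta_t$. Since $|F_t-F_i|\le\operatorname{disc}_{ti}$,
$$\lambda_{ti}\le\operatorname{er}_i(f_t)=|F_i(a_t)-F_i(a_i)|\le\operatorname{disc}_{ti}+|\theta_t-\theta_i|.\tag{18}$$
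Any predictor $h_t$ gives an estimate $\hat\theta_t=\rho_t(h_t,h^0)$ with $|\hat\theta_t-\theta_t|\le\operatorname{er}_t(h_t)$.

Let $(b,X)$ be optimal in (6), and let $X$ be the Gram matrix of $x_1,\dots,x_T$. Draw $\varphi\sim\mathcal N(0,X/4)$, and let $\theta_t$ be the distance from $\varphi_t$ to $2\mathbb Z$.

This distribution is smooth. If $\ell_{ti}=1$, this follows from $\lambda_{ti}\le1$. Otherwise $\operatorname{disc}_{ti}\le\ell_{ti}/2$ and $\mathbb E(\theta_t-\theta_i)^2\le\ell_{ti}^2/4$, and we use (18).

Fix the randomness of the learner, and help it by revealing $\varphi_i$ whenever it labels task $i$. Its choices are functions of the values it has seen. Given its transcript, $\varphi$ therefore has the usual conditional distribution given $(\varphi_i)_{i\in I}$. Let $\Pi$ be the projection onto the span of $\{x_i:i\in I\}$. The conditional standard deviation of $\varphi_t$ is $s_t=\frac12\|x_t-\Pi x_t\|$, which is at most $\frac12$ because $I\ne\emptyset$.

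Suppose $s_t>0$. The sum of a unimodal density over a progression of spacing $2$ is at most its maximum plus $\frac12$. Each value of $\theta_t$ has two such progressions as its preimage. So the conditional density of $\theta_t$ is at most $2/(s_t\sqrt{2\pi})+1\le2/s_t$. A variable with density at most $B$ has expected distance at least $1/(4B)$ from any constant. Hence the conditional expectation of $\operatorname{er}_t(h_t)$ is at least $s_t/8$.

For $b_t>0$ we have
$$\|x_t-\Pi x_t\|\ge\sqrt{(b_t^2-\|\Pi x_t\|^2)_+}\ge b_t-\frac{\|\Pi x_t\|^2}{b_t}.$$
The constraint $X\preceq\sigma\operatorname{diag}(b)$ implies $b\ge0$ and that $\sum_{t:b_t>0}x_tx_t^\top/b_t$ has operator norm at most $\sigma$. Since $\Pi$ has rank at most $|I|$,
$$\sum_t\|x_t-\Pi x_t\|\ge TW-\sigma|I|.$$
The conditional expected cost is therefore at least $(W-\tau|I|)/16+\tau|I|\ge W/16$. This completes the proof of Theorem 2. ∎

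### C.4 Deterministic selection

Let $I$ be the set that the learner selects when $\theta\equiv\frac12$. Define
$$\theta_t^\pm=\frac12\pm\frac12\min_{i\in I}\operatorname{disc}_{ti}.$$
The discrepancy satisfies the triangle inequality, so by (18) both labelings have $\lambda_{ti}\le\frac32\operatorname{disc}_{ti}$. Both agree with $\theta\equiv\frac12$ on $I$, so the learner selects $I$ and sees the same labels in both cases. On task $t$ its two errors sum to at least $\min_{i\in I}\operatorname{disc}_{ti}$. Averaging over $t$ proves Proposition 1. ∎

## D Proof of Theorem 3

**Define the graph.** Let $\mathbb F=\mathbb F_2[z]$ be the field with $2^{3Rk+1}$ elements, generated by $z$. The tasks are the nonzero vectors $t\in\mathbb F^3$.

The group $\mathrm{SL}_3(\mathbb F_2[x])$ maps onto $\mathrm{SL}_3(\mathbb F)$ by $x\mapsto z$, so it acts transitively on the tasks. The twelve generators of Lemma 5 are involutions. Their random walk $\alpha$ is thus a task graph with $\gamma_2\ge\gamma_*$. Let $\operatorname{dist}$ be its graph distance.

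Fix a nonzero $\mathbb F_2$-linear map $\operatorname{Tr}:\mathbb F\to\mathbb F_2$. For $y\in\mathbb F^3$ and $j\ge0$, define the *digit* $y[j]=\operatorname{Tr}(z^jy)\in\mathbb F_2^3$ coordinatewise. Let $\nu(y)$ be the index of the first nonzero digit, capped at $R$. For every generator $A$,
$$(Ay)[j]\ \text{ is a linear function of }\ y[j]\text{ and }y[j+1].\tag{19}$$
Since $A=A^{-1}$, this implies $|\nu(Ay)-\nu(y)|\le1$.

**Define the tasks.** A sample from $D_t$ is a triple $(t,j,e)$, with $j$ uniform in $\{1,\dots,R\}$ and $e$ uniform in $\mathbb F_2^{3j}$. For $\omega\in\mathbb F$, the labeling $f^\omega$ is
$$f^\omega(t,j,e)=(-1)^{\,e\cdot((\omega t)[0],\dots,(\omega t)[j-1])}.$$
At level $j$ of task $t$, the labelings $f^\omega$ and $f^{\omega'}$ differ with probability $\frac12$ if $j>\nu((\omega-\omega')t)$, and they agree otherwise.

The class $\mathcal H$ consists of the functions $h_{s,\omega}$, for tasks $s$ and $\omega\in\mathbb F$. The function $h_{s,\omega}$ equals $f^\omega$ at the points $(t,j,e)$ with $j\le R-\operatorname{dist}(s,t)$, and equals $+1$ elsewhere. On task $t$ the labeling $f^\omega$ coincides with $h_{t,\omega}$. On a neighbor of $t$, this hypothesis can err only at level $R$. Hence $\lambda_{ti}\le1/(2R)$ on edges.

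**Bound the discrepancy.** Put $a=(R-\operatorname{dist}(s,t))_+$ and $a'=(R-\operatorname{dist}(s',t))_+$. Counting levels gives
$$2R\,\bar\rho_t(h_{s,\omega},h_{s',\omega'})=\big(\min\{a,a'\}-\nu((\omega-\omega')t)\big)_++\big(a-\max\{a',\nu(\omega t)\}\big)_++\big(a'-\max\{a,\nu(\omega't)\}\big)_+.$$
Each of the three terms changes by at most $2$ when $t$ moves to a neighbor. So the discrepancy on edges is at most $3/R$.

**Bound the VC dimension.** A shattered set is labeled entirely $-1$ by some $h_{s,\omega}$. Its points therefore belong to tasks at distance less than $R$ from $s$.

A hypothesis $h_{s',\omega'}$ that is not identically $+1$ on these tasks has $\operatorname{dist}(s,s')<2R$, which leaves at most $13^{2R}$ choices of $s'$. By (19), its values on these tasks depend on $\omega'$ only through the first $2R$ digits of $\omega's$. The number of patterns is thus at most $1+(13\cdot8)^{2R}\le2^{14R}$.

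**Lower-bound the error.** For $\omega\ne\omega'$ and a uniform task $t$, the vector $(\omega-\omega')t$ is uniform on $\mathbb F^3\setminus\{0\}$. Its digit number $0$ is nonzero with probability at least $7/8$. So any two labelings have average distance at least $7/16$, and a fixed output has average error below $7/32$ for at most one $\omega$.

The labels of a task are determined by $3R$ bits. A deterministic learner that labels at most $k$ tasks therefore has at most $2^{3Rk}=|\mathbb F|/2$ possible outputs. For uniform $\omega$, its expected error is at least $7/64>1/10$. Averaging over the internal randomness extends this to all learners. ∎

## E Calculations for Section 4

**Gaussian tasks.** The squared singular values of $\Sigma_t^{1/2}\Sigma_i^{-1/2}$ have the same extremes as the ratio $a^\top\Sigma_ta/a^\top\Sigma_ia$ over $a\ne0$.

Suppose $|t^\top i|\le\frac12$. The ratio is at least $16/7$ at $a=t$ and at most $7/16$ at $a=i$. Thus $\zeta\ge1/3$ in (17), and $\operatorname{disc}_{ti}\ge1/10$. By Hoeffding's inequality, each $i$ has $|t^\top i|>\frac12$ for at most a fraction $2e^{-d/8}$ of the tasks. For $k\le e^{d/8}/4$, Proposition 1 therefore gives error at least $1/40$.

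If $t$ and $i$ differ in one coordinate, then $\|\Sigma_t-\Sigma_i\|\le6/\sqrt d$, and (17) gives $\operatorname{disc}_{ti}=O(1/\sqrt d)$. Let $\alpha$ be the random walk on the hypercube. Then $\mathrm{Id}-\alpha$ has eigenvalues $2l/d$ with multiplicities $\binom dl$. For
$$r=\sum_{l<j}\binom dl\le(d+1)^{j-1}$$
we have $\gamma_{r+1}=2j/d$. Take $p=2$, $K=2\pi$ and $\varepsilon=1/(2\sqrt d)$. By Section C.2, (15) and Lemma 9, the expected error is $O\big(\varepsilon+\sqrt{(L^2/d)/(j/d)}\big)=O(L/\sqrt j)$.

**Tasks with disjoint supports.** We use the graphs of Lemma 6. Suppose that $N$ points $(t_a,u_a)$ are shattered. Some $h^{s_0}$ labels all of them $-1$, so every $t_a$ is at distance less than $R$ from $s_0$. The ball of radius $2R$ around $s_0$ is a tree, and it contains every path of length less than $R$ that starts at some $t_a$. We may therefore count patterns in this tree.

The subtree spanned by the $t_a$ splits into at most $2N$ paths that have no $t_a$ and no branching vertex in their interiors. Suppose that the nearest point to $s$ in the subtree has position $x$ on a given path and is at distance $y$ from $s$. Then each $\operatorname{dist}(s,t_a)$ equals a constant plus $y+x$, or a constant plus $y-x$. This gives at most $(N+1)^2$ patterns per path. Hence $2^N\le1+2N(N+1)^2$, which fails for $N=12$.

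On task $t$, the hypothesis $h^s$ is a threshold at $(1-\operatorname{dist}(s,t)/R)_+$. So $\operatorname{disc}(D_t,D_i)\le2/R$ on edges. The empirical discrepancy exceeds this by at most $\xi_t+\xi_i$, which is controlled by (12). Theorem 1(a) with $p=2$, $r=1$ and $\varepsilon=1/R$ gives the stated error.

If $|I|\le T/(2\cdot7^{2R})$, then at least half of the tasks $t$ are at distance at least $2R$ from $I$. Comparing $h^t$ with the constant $+1$ shows that such a task has discrepancy $1$ to every labeled task.

Finally, consider the labeling $f_t=h^t$, which has $\lambda_{ti}\le1/R$ on edges. A minimizer of a convex combination of the training errors must predict $-1$ somewhere on the labeled tasks. It is therefore some $h^s$ with $\operatorname{dist}(s,I)<R$, and it has error $1$ on every task at distance at least $2R$ from $I$.
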